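# Towards Intrinsic-dimension Rates for Overparameterized Shallow Networks: When Weight Decay Adapts and When It Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a wide two-layer ReLU network trained with weight decay on a target of bounded norm. The known risk bounds have an exponent that depends on the ambient dimension $d$ and tends to $1/2$ as $d$ grows, even if the target uses only a few directions. We determine, for Gaussian inputs, whether weight decay profits from such structure. Suppose the neurons of the target, possibly a continuum, lie on an unknown set of dimension $r$, and neurons of opposite signs are a constant distance apart. Then a single choice of the weight decay parameter gives squared error $\widetilde O((d/n)^{(r+3)/(2r+3)})$ from $n$ examples, for every $r$ and every width above $n$. This is minimax optimal in both $n$ and $d$ up to logarithmic factors. Without the gap between signs, adaptation fails completely: on a target with two neurons, every value of the parameter incurs in-sample error of the order of the minimax rate over the whole norm ball. The analysis carries a peeling technique of Lei and Xie from the distance to initialization over to the distance to a reference set that the learner never sees.

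## 1 Introduction

A common explanation for the success of neural networks in high dimension is that they discover low-dimensional structure without being told where it is. The basic model for studying this claim is a wide two-layer ReLU network trained with weight decay. Here weight decay amounts to penalizing the path-norm, so the risk can be bounded independently of the width [2, 14].

Bach [2] showed that such networks can exploit dependence on an unknown subspace. In that analysis the subspace helps only through approximation. For a target of bounded norm, the bound remains of order $\sqrt{d/n}$. Later work found the minimax rate over the norm ball to be $n^{-(q+3)/(2q+3)}$, where $q$ is the dimension of the sphere of neurons, and showed that norm-regularized networks attain it [15, 20]. A learner who knew that the target's neurons lie on a given circle could therefore reach $n^{-4/5}$. For weight decay in high dimension, the guarantee is barely better than $n^{-1/2}$.

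Sharper conclusions are available for targets with finitely many pairwise separated neurons [1, 18, 22]. These rest on dual certificates that interpolate at each neuron, and they do not extend to clusters or continua of neurons. To our knowledge, the following questions have remained open.

> *Does weight decay attain the minimax rate for the intrinsic dimension of the target? If it does not always do so, what is the obstruction, and can tuning remove it?*

Our starting point is an idea that Lei and Xie [11] developed for a different purpose, namely initialization-dependent generalization bounds. They subtract from each neuron its value at initialization, normalize by the distance travelled, and peel over neurons and dyadic distances. Each neuron is then charged only for its distance from a reference point. We apply this idea with reference points chosen to approximate the unknown target, and obtain four results.

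1. We bound the correlation of any network with the noise by a path-norm of its distance from an arbitrary finite reference set. The distance enters with the power $3/2$.
2. We show that ordinary weight decay controls this path-norm automatically. The resulting oracle inequality needs neither sparsity nor separation between neurons of the same sign.
3. We deduce the rate $(d/n)^{(r+3)/(2r+3)}$ for targets of intrinsic dimension $r$ with separated signs, together with a matching minimax lower bound. No constant depends on $d$ or $r$.
4. We show that two nearby neurons of opposite signs are as hard for weight decay as the whole norm ball, for all values of the parameter simultaneously.

Section 2 discusses earlier work and Section 3 fixes the model. The results are stated in Section 4 and proved in Section 5. Section 6 lists what remains open.

## 2 Related Work

Three lines of research bear on our questions.

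**Complexity approach.** Rademacher complexity gives width-independent bounds of order $n^{-1/2}$ [2, 14]. Lei and Xie [11] made these bounds depend on the path-norm of the distance from initialization. Faster rates over the whole ball follow from its metric entropy [13, 15, 20], which Siegel and Xu [17] determined by local polynomial approximation of the neurons. The recent oracle inequality of Li, Liu and Shi [12] charges the full path-norm of the comparator and a complexity term for the whole class. The exponents in these estimation bounds do not depend on where the target's neurons lie.

**Sparse recovery approach.** Recovery of finite teachers is studied in [1, 6, 18]. Zhou and Ge [22], building on [23], analyze the population loss for pairwise separated teachers. We share with them the linearization of a neuron around a nearby direction and the use of high-degree Hermite components. We also borrow two other devices. One is to project the noise away from a few dictionary elements, as Dalalyan, Hebiri and Lederer [5] do for the Lasso. The other is to detect a set through a spectral projection in a feature space [7, 10]. In one dimension, a gap between knots of opposite signs appears in the theory of trend filtering [9].

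**Lower bounds for specific estimators.** Slow rates for the Lasso are known on specially constructed designs [5, 21]. Bellec [3] separates a noise barrier at small penalties from a bias at large penalties. Our lower bound follows this division.

## 3 Problem Setup

Let $\gamma(t)=\max\{t,0\}$ and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. For a signed measure $\mu=\mu_+-\mu_-$ on $\mathbb S$ with total variation $\|\mu\|_1$, put
$$f_\mu(x)=\int\gamma(w^\top x)\,d\mu(w).$$
We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$, where $x_i\sim N(0,I_d)$ and $\xi_i\sim N(0,1)$ are all independent. The target is $f^*=f_{\mu^*}$ with $\|\mu^*\|_1\le1$.

Fix any width $m>n$. The estimator $\hat f$ is the network given by any global minimizer of
$$\frac1{2n}\sum_{i=1}^n\Big(y_i-\sum_{j=1}^mv_j\gamma(w_j^\top x_i)\Big)^2+\frac\lambda2\sum_{j=1}^m\big(v_j^2+\|w_j\|_2^2\big).\tag{3.1}$$
Thus $\hat f=f_{\hat\mu}$, where $\hat\mu=\sum_{j:w_j\ne0}v_j\|w_j\|_2\,\delta_{w_j/\|w_j\|_2}$.

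We write $\|\cdot\|$ for the norm of $L^2(N(0,I_d))$. We write $\langle f,g\rangle_n=\frac1n\sum_if(x_i)g(x_i)$ for the empirical inner product and $\|\cdot\|_n$ for its norm. With $h=\hat f-f^*$, the test error is $\|h\|^2$ and the in-sample error is $\|h\|_n^2$.

**Remark 1 (Optimality conditions).** By Carathéodory's theorem, any $f_\mu$ agrees on the sample with a network of $n+1$ neurons and path-norm $\sum_j|v_j|\|w_j\|_2\le\|\mu\|_1$. Also, $|v_j|\|w_j\|_2\le(v_j^2+\|w_j\|_2^2)/2$, with equality after rescaling the neuron. Hence $\hat\mu$ minimizes $\frac12\|y-f_\mu\|_n^2+\lambda\|\mu\|_1$ over all signed measures. Comparison with $\mu^*$ gives
$$\tfrac12\|h\|_n^2+\lambda\|\hat\mu\|_1\le\lambda\|\mu^*\|_1+\langle\xi,h\rangle_n.\tag{3.2}$$
Define $\eta(w)=\lambda^{-1}\langle\xi-h,\gamma(w^\top\cdot)\rangle_n$. First-order optimality gives
$$|\eta(w)|\le\|w\|_2\ \text{ on }\mathbb R^d,\qquad \eta=\pm1\ \text{ on }\operatorname{supp}\hat\mu_\pm.\tag{3.3}$$

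The neurons $w$ and $-w$ differ by a linear function. We therefore measure distances on $\mathbb S$ by
$$\theta(w,u)=\min\{\|w-u\|_2,\|w+u\|_2\},\qquad\text{so that}\qquad|w^\top u|=1-\theta(w,u)^2/2.$$
Distances to sets and between sets are infima. A distance involving the empty set is $\sqrt2$.

**Definition 1 (Intrinsic dimension).** Let $1\le r\le d-1$ be an integer and $\Delta\in(0,1]$. The class $\mathcal M(r,\Delta)$ consists of the measures $\mu$ with $\|\mu\|_1\le1$ such that

- for every $t\in(0,1]$, the support of $\mu$ is covered by at most $(24/t)^r$ $\theta$-balls of radius $t$;
- $\theta(\operatorname{supp}\mu_+,\operatorname{supp}\mu_-)\ge\Delta$.

The first condition holds for multi-index targets, whose neurons lie in a subspace of dimension $r+1$. It also allows curved sets. The second condition is void if $\mu\ge0$. For example, $f^*(x)=\|Ax\|_2$ is covered with $\Delta=1$ whenever $A$ has rank $r+1$ and $\|A\|_F\le(2\pi)^{-1/2}$.

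Throughout, $2\le d\le n$, and $n$ exceeds a sufficiently large absolute constant. We abbreviate
$$L=\log n,\qquad\varepsilon=d/n,\qquad\tau=L^3\sqrt\varepsilon,\qquad q=d-1,\qquad\psi_r=\varepsilon^{\frac{r+3}{2r+3}}.$$
The symbols $C,c,\lesssim,\gtrsim,\asymp$ involve absolute constants only, and $\widetilde O$ hides an absolute power of $L$. We have not optimized these powers. "With high probability" means with probability at least $1-Cn^{-2}$.

## 4 Main Results

### 4.1 Complexity and Risk Bounds

**Definition 2 (Path-norm relative to a set).** For a finite set $U\subset\mathbb S$, let
$$\kappa_U(\mu)=\int\theta(w,U)^{3/2}\,d|\mu|(w).$$

For a network with unit inner weights this is at most $\sum_j|v_j|\,\theta(w_j,U)^{3/2}$. It plays the role of the quantity $\sum_j|v_j|\|w_j-w_j^{(0)}\|_2$ in [11].

**Theorem 1 (Complexity bound).** *Fix $U\subset\mathbb S$ with $1\le k=|U|\le n$. With high probability, every signed measure $\nu$ satisfies*
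$$|\langle\xi,f_\nu\rangle_n|\le\tau\Big(\sqrt k\,\|f_\nu\|_n+\kappa_U(\nu)+\varepsilon^{3/2}\|\nu\|_1\Big).$$

In the next theorem, the reference sets may be any sets that do not depend on the data. The estimator makes no use of them.

**Theorem 2 (Oracle inequality).** *Let $\lambda=L^4\sqrt{d/n}$. Fix $U_+,U_-\subset\mathbb S$ and $\Delta\in(0,1]$ with $1\le k=|U_+|+|U_-|\le n$ and $\theta(U_+,U_-)\ge\Delta$. Put $\kappa^*=\kappa_{U_+}(\mu_+^*)+\kappa_{U_-}(\mu^*_-)$. With high probability,*
$$\|h\|^2+\|h\|_n^2\lesssim L^{10}\,\frac{kd}{n\Delta^3}+L^5\,\kappa^*\sqrt{\frac d{n\Delta^3}}.$$

**Remark 2 (Idea and novelty).** The peeling in Theorem 1 is that of [11], with one change. We subtract from a neuron its whole linearization at the reference point. The linearizations span a space of dimension at most $2kd$, which accounts for the first term. At distance $t$, the remainder has height about $t$ on a slab of probability about $t$, so its norm is about $t^{3/2}$.

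The main difficulty is that the distance from initialization in [11] is observed, while nothing in (3.1) refers to $\kappa_U(\hat\mu)$. To control it, let $P_\pm$ project onto the numerical span of $\{u^{\otimes D}:u\in U_\pm\}$, and consider
$$w\mapsto\|P_+w^{\otimes D}\|_2^2-\|P_-w^{\otimes D}\|_2^2.$$
This polynomial takes values in $[-1,1]$ and is close to $\pm1$ on $U_\pm$. It is negligible beyond distance about $\sqrt{L/D}$ from these sets. Its coefficient matrix has Frobenius norm at most $\sqrt k$, however tightly the points cluster. One such polynomial for each distance bounds the mass of $\hat\mu$ at that distance.

Optimizing over the reference sets gives the rates.

**Theorem 3 (Adaptive minimax rates).**

*(a) Let $\lambda=L^4\sqrt{d/n}$. For all $r,\Delta$ and $\mu^*\in\mathcal M(r,\Delta)$, with high probability*
$$\|h\|^2+\|h\|_n^2\lesssim L^{10}\Delta^{-3}\,(d/n)^{\frac{r+3}{2r+3}}.$$

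*(b) Let $\lambda=L^4\psi_q$. For every $\mu^*$ with $\|\mu^*\|_1\le1$, with high probability $\|h\|^2+\|h\|_n^2=\widetilde O(\psi_q)$.*

*(c) For every $1\le r\le q$ and every estimator $\tilde f$, there is a nonnegative $\mu^*\in\mathcal M(r,1)$ such that $\|\tilde f-f^*\|^2\gtrsim L^{-3/2}\psi_r$ with probability at least $1/2$.*

Up to logarithmic factors, then, $\psi_r$ is the minimax rate on $\mathcal M(r,\Delta)$ for constant $\Delta$, and $\psi_q$ is the minimax rate on the whole ball. The last theorem shows that weight decay needs the gap between signs.

**Theorem 4 (Lower bound for every $\lambda$).** *Let $\mu^*=\frac12(\delta_{u_+}-\delta_{u_-})$, where $u_\pm\in\mathbb S$ and $\|u_+-u_-\|_2=\Delta\le1$. Put*
$$b=\min\{\Delta^{3/2},\ \psi_q\Delta^{-3/2}\},$$
*and assume $b\ge L^{20}\sqrt\varepsilon$. With high probability, simultaneously for all $\lambda>0$ and all minimizers of (3.1),*
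$$\|h\|_n\ge L^{-12}b.$$
*On the same event, $\|h\|\ge L^{-12}b/4$ for every minimizer with $\|\hat\mu\|_1\le L^{-16}b/\sqrt\varepsilon$. This includes all minimizers with $\lambda\ge L^4\psi_q$.*

**Remark 3 (Two neurons are as hard as the ball).** Take $\Delta=\psi_q^{1/3}$ and $n\ge dL^{200}$. Since $\psi_q/\varepsilon\ge(n/d)^{1/5}$, the hypothesis holds, and $b^2=\psi_q$. Even an oracle choice of $\lambda$ then has in-sample error $\psi_q$ up to logarithmic factors, although the target depends on two directions and has $O(d)$ parameters. The bound on the test error covers all solutions of norm up to $L^{-16}(n/d)^{1/10}$, whereas the target has norm one. We do not prove it for solutions of arbitrarily large norm.

If $d\ge L$, then $\psi_q\asymp\sqrt{d/n}$. For $\varepsilon^{1/6}\le\Delta\le L^{-14}$ we then have $b^2\asymp d/(n\Delta^3)$, so the factor $\Delta^{-3}$ in Theorem 2 is sharp.

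### 4.2 Comparison with Existing Risk Bounds

| Reference | Target | Squared error |
|---|---|---|
| [2] | unit ball, including multi-index targets | $(d/n)^{1/2}$ |
| [13] | unit ball | $\mathrm{poly}(d)\,n^{-(d+2)/(2d+2)}$ |
| [15, 20] | unit ball | $C_d\,n^{-(d+3)/(2d+3)}$ |
| Theorem 3(b,c) | unit ball | $(d/n)^{(q+3)/(2q+3)}$, minimax |
| Theorem 3(a,c) | dimension $r$, constant sign gap | $(d/n)^{(r+3)/(2r+3)}$, minimax |
| Theorem 4 | two neurons, any $\lambda$ | at least $(d/n)^{(q+3)/(2q+3)}$ in sample |

*Table 1: Logarithmic factors are omitted. The cited works assume bounded inputs. The networks in [15, 20] have biases, so their sphere of neurons has dimension $d$, while ours has dimension $q=d-1$.*

All the earlier exponents tend to $1/2$ as $d$ grows. Ours equals $4/5$ for $r=1$ in every dimension. For multi-index targets the exponent of $n$ is also optimal, as Theorem 3(c) shows when applied in dimension $r+1$. Theorem 2 covers finite targets as well: any $k$ neurons with nonnegative output weights, at arbitrary positions, give error $\widetilde O(kd/n)$. The price of these improvements is the Gaussian assumption, which the upper bounds in [2, 13, 20] do not need.

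## 5 Proofs

### 5.1 Necessary Lemmas

We use the following standard inequalities [4, 19].

- **Gaussian concentration.** An $a$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $at$ with probability at most $2e^{-t^2/2}$.
- **Sudakov.** If $X_1,\dots,X_N$ are centered and jointly Gaussian with $\mathbb E(X_i-X_j)^2\ge s^2$ for $i\ne j$, then $\mathbb E\max_iX_i\gtrsim s\sqrt{\log N}$.
- **Dudley.** For Rademacher signs $\sigma$, a class $\mathcal G\ni0$ and $t_0>0$,
$$\mathbb E_\sigma\sup_{g\in\mathcal G}|\langle\sigma,g\rangle_n|\lesssim t_0+n^{-1/2}\int_{t_0}^\infty\sqrt{\log N(\mathcal G,\|\cdot\|_n,t)}\,dt.$$
- **Talagrand.** Let $A=\sup_{g\in\mathcal G}|\frac1n\sum_ig(x_i)-\mathbb Eg|$, where $|g|\le B$ and $\mathbb Eg^2\le V$ on $\mathcal G$. Then $A\le2\mathbb EA+C(\sqrt{Vt/n}+Bt/n)$ with probability at least $1-e^{-t}$.
- **Fano.** If $N$ laws have Kullback–Leibler divergence at most $I$ from a common law, then any test among them has worst-case error probability at least $1-(I+\log2)/\log N$.

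A volume comparison shows that, for $t\le1$, the unit sphere of $\mathbb R^{r+1}$ has a $t$-net of size at most $2(r+1)(1+2/t)^r\le(12/t)^r$. Hence for every real $K\ge1$ there is $U\subset\mathbb S$ with
$$1\le|U|\le K,\qquad\theta(w,U)\le24K^{-1/q}\quad\text{for all }w\in\mathbb S.\tag{5.1}$$

Set $T=4\sqrt L$. For $u\in\mathbb S$ and $w\in\mathbb R^d$, define the linearization remainder
$$R_{u,w}(x)=\gamma(w^\top x)-\mathbb I[u^\top x>0]\,w^\top x.$$
Considering the two signs of $u^\top x$ gives
$$0\le R_{u,w}(x)\le\big(|(w-u)^\top x|-|u^\top x|\big)_+,\qquad|R_{u,w}(x)-R_{u,w'}(x)|\le|(w-w')^\top x|.\tag{5.2}$$

**Lemma 5 (Regularity of the sample).** *Fix $U\subset\mathbb S$ with $|U|\le n$. With high probability:*

*(i) $\|\xi\|_n\le2$, and $\|w^\top x\|_n\le3\|w\|_2$ for all $w$;*

*(ii) $\|(|w^\top x|-T)_+\|_n\lesssim\sqrt{\varepsilon L}$ whenever $\|w\|_2\le1$;*

*(iii) $\|R_{u,w}\|_n\lesssim L\max\{\|w-u\|_2,\varepsilon\}^{3/2}$ whenever $u\in U\cup-U$ and $\|w-u\|_2\le4$.*

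*Proof.* Part (i) is the standard bound on the norms of a Gaussian vector and a Gaussian matrix, using $d\le n$.

For (ii), the function $F(w)=\|(|w^\top x|-T)_+\|_n$ is convex. The unit ball lies in the convex hull of at most $5^d$ vectors of norm $2$, so it suffices to treat these. For standard normal $Z$ we have $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$, which gives $\mathbb EF(w)\le2/n$. Moreover, $F(w)$ is a $2/\sqrt n$-Lipschitz function of the Gaussian inputs. Concentration and a union bound prove (ii).

For (iii), consider $t=2^j\varepsilon$ with $0\le j\le\lceil\log_2(4/\varepsilon)\rceil$. The number of $i$ with $|u^\top x_i|\le tT$ is binomial with mean at most $ntT$. Since $nt\ge1$, Chernoff's bound shows that with high probability this number is at most $CntL$ for all such $u$ and $t$. If $\|w-u\|_2\le t$, then (5.2) gives
$$R_{u,w}(x)\le tT\,\mathbb I[|u^\top x|\le tT]+t\big(|(w-u)^\top x|/t-T\big)_+.$$
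By (ii), $\|R_{u,w}\|_n\lesssim tT\sqrt{tL}+t\sqrt{\varepsilon L}\lesssim Lt^{3/2}$. Take the smallest admissible $t$. ∎

The next lemma compares the two error measures, using the method of Rudelson and Vershynin [16].

**Lemma 6 (Comparison of norms).** *With high probability, every signed measure $\nu$ satisfies*
$$\|f_\nu\|\le2\|f_\nu\|_n+\tau\|\nu\|_1\qquad\text{and}\qquad\|f_\nu\|_n\le2\|f_\nu\|+\tau\|\nu\|_1.$$

*Proof.* By homogeneity, assume $\|\nu\|_1\le1$. Define the clipped neurons
$$\bar\gamma_w(x)=\min\{\gamma(w^\top x),T\}\,\mathbb I[\|x\|_2\le3\sqrt n],$$
and let $\mathcal F=\{\int\bar\gamma_w\,d\nu:\|\nu\|_1\le1\}$. Clipping changes $f_\nu$ by at most $1/n$ in $\|\cdot\|$. Lemma 5(i) implies $\|x_i\|_2\le3\sqrt n$ for all $i$, so by Lemma 5(ii) clipping changes $f_\nu$ by $O(\sqrt{\varepsilon L})$ in $\|\cdot\|_n$. It therefore suffices to prove both inequalities on $\mathcal F$ with additive term $s=\tau/2$.

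We first cover $\mathcal F$ in the maximum norm over the sample. Moving each $w$ to an $n^{-2}$-net of $\mathbb S$, of size at most $(3n^2)^d$, changes a member of $\mathcal F$ by at most $1/n$. The result is a convex combination of zero and signed net neurons. Let $2/n\le t\le T$. By Hoeffding's inequality, some average of $O(T^2L/t^2)$ of these terms approximates the combination within $t/2$ at all $n$ points. The logarithm of the covering number at radius $t$ is therefore $O(dL^3/t^2)$.

Now put
$$\mathcal F_s=\{f\in\mathcal F:\|f\|\le s\},\qquad A=\sup_{\mathcal F_s}\big|\|f\|_n^2-\|f\|^2\big|,\qquad Q=\sup_{\mathcal F_s}\|f\|_n.$$
On $\mathcal F_s$ we have $\|f^2-g^2\|_n\le2Q\max_i|f(x_i)-g(x_i)|$. Symmetrization and Dudley's inequality with $t_0\asymp Q/n$ give
$$\mathbb EA\lesssim L^{5/2}\sqrt\varepsilon\;\mathbb EQ\lesssim L^{-1/2}s\,(s^2+\mathbb EA)^{1/2}.$$
Hence $\mathbb EA\lesssim L^{-1/2}s^2$. Talagrand's inequality with $B=T^2$, $V=T^2s^2$ and $t=2L$ shows that $A\le s^2/2$ with high probability.

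If $f\in\mathcal F$ and $\|f\|>s$, then $sf/\|f\|\in\mathcal F_s$. Consequently,
$$\big|\|f\|_n^2-\|f\|^2\big|\le\tfrac12\max\{s^2,\|f\|^2\}\qquad\text{for all }f\in\mathcal F,$$
which implies both inequalities. ∎

For an integer $D\ge1$, define $\phi_D(w)=w^{\otimes D}$ and $M_D(\nu)=\int\phi_D(w)\phi_D(w)^\top d\nu(w)$. On $\mathbb S$ we have
$$(w^\top u)^{2D}\le e^{-D\theta(w,u)^2},\qquad\min_\pm\|\phi_D(w)\pm\phi_D(u)\|_2^2=2-2|w^\top u|^D\le D\,\theta(w,u)^2.\tag{5.3}$$

**Lemma 7 (Moments).** *Every signed measure $\nu$ satisfies*
$$\Big\|\int w\,d\nu\Big\|_2\le2\|f_\nu\|,\qquad\sum_{D\ge1}D^{-5/2}\|M_D(\nu)\|_F^2\lesssim\|f_\nu\|^2.$$
*In particular, for each integer $D_0\ge1$ there is $D\in[D_0,2D_0)$ with $\|M_D(\nu)\|_F\lesssim D_0^{3/4}\|f_\nu\|$.*

*Proof.* The Hermite expansion of the ReLU [8] gives, for $w,u\in\mathbb S$,
$$\mathbb E\,\gamma(w^\top x)\gamma(u^\top x)=\frac1{2\pi}+\frac{w^\top u}4+\sum_{D\ge1}c_D(w^\top u)^{2D},\qquad c_D=\frac{\binom{2D}D4^{-D}}{2\pi(2D-1)^2}\asymp D^{-5/2}.$$
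Integrate against $\nu\otimes\nu$. Every term is nonnegative, and $\iint(w^\top u)^{2D}d\nu\,d\nu=\|M_D(\nu)\|_F^2$. The last claim follows by averaging over $D\in[D_0,2D_0)$. ∎

### 5.2 Proof of Theorem 1

Condition on inputs for which Lemma 5 holds. Let $V\subset\mathbb R^n$ be spanned by the sample values of the functions $\mathbb I[u^\top x>0]\,z^\top x$, with $u\in U\cup-U$ and $z\in\mathbb R^d$. Let $\Pi$ be the orthogonal projection onto $V$. Since $\dim V\le2kd$, with high probability
$$\|\Pi\xi\|_n^2\le C(kd+L)/n\le k\tau^2.$$
For $w\in\mathbb S$, let $u(w)$ be a Euclidean nearest point of $U\cup-U$, so that $\|w-u(w)\|_2=\theta(w,U)$. The neuron $\gamma(w^\top x)$ differs from $R_{u(w),w}$ by an element of $V$. Therefore
$$\langle\xi,f_\nu\rangle_n=\langle\Pi\xi,f_\nu\rangle_n+\int\big\langle\xi,(I-\Pi)R_{u(w),w}\big\rangle_n\,d\nu(w).\tag{5.4}$$
The first term is at most $\tau\sqrt k\|f_\nu\|_n$ in absolute value.

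For the second term we peel. For each $u\in U\cup-U$ and each radius $t=2^j\varepsilon\le4$ with $j\ge0$, introduce
$$\mathcal H_{u,t}=\big\{t^{-3/2}R_{u,w}:\|w-u\|_2\le t\big\}.$$
By Lemma 5(iii), its members have empirical norm $O(L)$. Take a $t/n$-net of the ball of parameters $w$, with at most $(3n)^d$ points. By (5.2) and Lemma 5(i), it approximates $\mathcal H_{u,t}$ in $\|\cdot\|_n$ within $3/(n\sqrt t)\le3\sqrt\varepsilon$.

There are $O(kL)$ classes, so their nets contain at most $e^{CdL}$ functions in total. For each such function $g$, the variable $\langle\xi,(I-\Pi)g\rangle_n$ is centered Gaussian with variance $O(L^2/n)$. A union bound, together with $\|\xi\|_n\le2$, gives with high probability
$$\max_{u,t}\ \sup_{g\in\mathcal H_{u,t}}|\langle\xi,(I-\Pi)g\rangle_n|\lesssim L^{3/2}\sqrt\varepsilon.$$
Assign to each $w$ the smallest radius $t\ge\theta(w,U)$. Then $t\le\max\{2\theta(w,U),\varepsilon\}$, so the integrand in (5.4) is at most $\tau(\theta(w,U)^{3/2}+\varepsilon^{3/2})$ in absolute value. Integrating against $|\nu|$ proves the theorem. ∎

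### 5.3 Proof of Theorem 2

The following deterministic lemma converts the ordinary norm into the path-norm relative to $U=U_+\cup U_-$.

**Lemma 8 (Localization).** *Let $U_\pm,k,\Delta,\kappa^*$ be as in Theorem 2. For a signed measure $\mu$, put*
$$G=\|\mu\|_1-\|\mu^*\|_1,\qquad S=L^{3/4}\big(\sqrt k\,\|f_\mu-f^*\|+\kappa^*+1/n\big).$$
*Let $G_\pm$ be the positive and negative parts of $G$. Then*
$$G_-\lesssim\Delta^{-3/2}S,\qquad\kappa_U(\mu)\lesssim G_++L\Delta^{-3/2}S+\varepsilon^{3/2}\|\mu\|_1.$$

*Proof.* Fix $t\in(0,\Delta]$. Apply Lemma 7 with $D_0=\lceil3L/t^2\rceil$ to obtain $D\in[D_0,2D_0)$ with
$$\|M_D(\mu-\mu^*)\|_F\lesssim L^{3/4}t^{-3/2}\|f_\mu-f^*\|.\tag{5.5}$$
Write $\phi=\phi_D$. For $s\in\{+,-\}$, let $\Sigma_s=\sum_{u\in U_s}\phi(u)\phi(u)^\top$. Let $P_s$ project onto the eigenvectors of $\Sigma_s$ with eigenvalue at least $1/n$, and put $p_s(w)=\|P_s\phi(w)\|_2^2\in[0,1]$. The ranks of $P_+$ and $P_-$ sum to at most $k$, and $\operatorname{tr}(P_+P_-)\ge0$. Hence $\|P_+-P_-\|_F\le\sqrt k$.

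Since $P_s\preceq n\Sigma_s$, (5.3) gives
$$p_s(w)\le nk\,e^{-Dt^2}\le1/n\qquad\text{if }\theta(w,U_s)\ge t.\tag{5.6}$$
For $u\in U_s$ we have $\phi(u)\phi(u)^\top\preceq\Sigma_s$, and therefore
$$1-p_s(u)=\|(I-P_s)\phi(u)\|_2^2\le\|(I-P_s)\Sigma_s(I-P_s)\|_{\rm op}\le1/n.\tag{5.7}$$

Define $e_s=1-p_s+p_{-s}$. This is the quadratic form of $I-P_s+P_{-s}$ evaluated at $\phi(w)$, and that matrix lies between $0$ and $2I$. For $u\in U_s$, (5.6), (5.7) and $t\le\Delta$ give $e_s(u)\le2/n$. Comparing $\phi(w)$ with $\pm\phi(u)$ through (5.3), we obtain
$$e_s(w)\le\min\big\{2,\ 4/n+4D\,\theta(w,U_s)^2\big\}\le4/n+4D^{3/4}\theta(w,U_s)^{3/2}.\tag{5.8}$$
This also holds when $U_s$ is empty. In the other direction, (5.6) shows that $e_s(w)\ge1/2$ whenever $\theta(w,U)\ge t$.

Consider the functional
$$E(\mu)=\int e_+\,d\mu_++\int e_-\,d\mu_-=\|\mu\|_1-\operatorname{tr}\big((P_+-P_-)M_D(\mu)\big).$$
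By (5.8), $E(\mu^*)\lesssim t^{-3/2}S$. Let $H(t)=|\mu|\{w:\theta(w,U)\ge t\}$. Using (5.5), we find
$$0\le\tfrac12H(t)\le E(\mu)=G+E(\mu^*)-\operatorname{tr}\big((P_+-P_-)M_D(\mu-\mu^*)\big)\le G+Ct^{-3/2}S.\tag{5.9}$$
The choice $t=\Delta$ gives the bound on $G_-$.

Finally, $\kappa_U(\mu)=\frac32\int_0^{\sqrt2}t^{1/2}H(t)\,dt$. We split this integral into three ranges.

- The range $t\le\varepsilon$ contributes at most $\varepsilon^{3/2}\|\mu\|_1$.
- By (5.9), the range $\varepsilon<t\le\Delta$ contributes $O(G_++S\log(1/\varepsilon))$.
- The range $t>\Delta$ contributes $O(H(\Delta))=O(G_++\Delta^{-3/2}S)$.

Adding these proves the second bound. ∎

*Proof of Theorem 2.* Here $\lambda=L\tau$. Theorem 1 with a one-point set, combined with Lemma 5(i), gives $|\langle\xi,f_\nu\rangle_n|\le6\tau\|\nu\|_1$ for all $\nu$. By (3.2),
$$\lambda(\|\hat\mu\|_1-1)\le6\tau(\|\hat\mu\|_1+1),$$
so $\|\hat\mu\|_1\le3$. Lemma 6 now gives
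$$\|h\|\le2\|h\|_n+4\tau.\tag{5.10}$$

Take $G$ and $S$ from Lemma 8 with $\mu=\hat\mu$. Since $\kappa_U(\hat\mu-\mu^*)\le\kappa_U(\hat\mu)+\kappa^*$, inequality (3.2) and Theorem 1 yield
$$\tfrac12\|h\|_n^2+\lambda G_+\le\lambda G_-+\tau\big(\sqrt k\,\|h\|_n+\kappa_U(\hat\mu)+\kappa^*+4\varepsilon^{3/2}\big).$$
Insert both bounds of Lemma 8. The resulting term $C\tau G_+$ is absorbed by $\lambda G_+$. Put $\omega=L^2\tau\Delta^{-3/2}$. By (5.10) and $\max\{1/n,\varepsilon^{3/2}\}\le\tau$, what remains is
$$\|h\|_n^2\lesssim\omega\big(\sqrt k\,\|h\|_n+\sqrt k\,\tau+\kappa^*\big).$$
Hence $\|h\|_n^2\lesssim\omega^2k+\omega\kappa^*$. By (5.10), the same bound holds for $\|h\|^2$. ∎

### 5.4 Proof of Theorem 3

One family of targets serves both for the minimax bound and for Theorem 4.

**Lemma 9 (Packing).** *Let $1\le r\le q$ and $4\le K\le n$ be integers. There are probability measures $\mu_a\in\mathcal M(r,1)$, $a\in\mathcal A$, and a probability measure $\bar\mu$, such that $|\mathcal A|\ge2^{Kd/4}$ and, for all $a\ne a'$,*
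$$\|f_{\mu_a}-f_{\bar\mu}\|^2\lesssim K^{-1-3/r},\qquad\|f_{\mu_a}-f_{\mu_{a'}}\|^2\gtrsim L^{-3/2}K^{-1-3/r}.$$

*Proof.* Put $\rho=K^{-1/r}/10$. By volume, the ball of radius $1/2$ in $\mathbb R^r$ contains $K$ points at mutual distance at least $5\rho$. Lift them to the upper hemisphere of $\mathbb R^{r+1}\subset\mathbb R^d$. This gives sites $u_1,\dots,u_K\in\mathbb S$ at mutual $\theta$-distance at least $5\rho$.

In the ball of radius $\rho$ of $u_j^\perp$, a maximal set whose distinct members satisfy $\|z\pm z'\|_2\ge\rho/8$ has at least $8^{d-1}/2\ge2^d$ elements. Let $Z_j$ consist of $2^d$ of them. For $a=(z_1,\dots,z_K)\in\prod_jZ_j$, define
$$w_j^\pm=c_ju_j\pm z_j,\qquad c_j=(1-\|z_j\|_2^2)^{1/2},\qquad\mu_a=\frac1{2K}\sum_{j=1}^K\big(\delta_{w_j^+}+\delta_{w_j^-}\big).$$
Each atom is within $2\rho$ of its site. For $t\ge4\rho$, a $t/2$-net of the sphere of $\mathbb R^{r+1}$ covers the support at radius $t$. For $t<4\rho$, the number of atoms is at most $2K\le(24/t)^r$. Thus $\mu_a\in\mathcal M(r,1)$.

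The pair of neurons at site $j$ computes
$$\tfrac12\big(\gamma(x^\top w_j^+)+\gamma(x^\top w_j^-)\big)=c_j\gamma(u_j^\top x)+\tfrac12\big(|z_j^\top x|-c_j|u_j^\top x|\big)_+.$$
Since $u_j^\top x$ and $z_j^\top x$ are independent, the last term has squared norm $O(\mathbb E|z_j^\top x|^3)=O(\rho^3)$. Also $1-c_j\le\rho^2$. The pair therefore differs from $\gamma(u_j^\top x)$ by $O(\rho^{3/2})$ in $\|\cdot\|$.

Let $a$ be uniform and $\bar\mu=\mathbb E_a\mu_a$. Independence across sites gives $\mathbb E_a\|f_{\mu_a}-f_{\bar\mu}\|^2\lesssim\rho^3/K$. By Markov's inequality, at least half of the $2^{Kd}$ indices satisfy the first claim. A Hamming ball of radius $K/8$ contains at most $2^K2^{Kd/8}\le2^{5Kd/8}$ indices. Greedy selection among the good indices gives a set $\mathcal A$ of size at least $2^{3Kd/8-1}\ge2^{Kd/4}$, any two members of which differ at more than $K/8$ sites.

Let $\nu=\mu_a-\mu_{a'}$ for distinct $a,a'\in\mathcal A$. After the common sites cancel, atoms of opposite signs are at $\theta$-distance at least $\rho/8$. In $\iint(w^\top u)^{2D}d\nu\,d\nu$, pairs of equal sign contribute nonnegative terms, and the diagonal contributes at least $1/(8K)$. For $D\ge128L/\rho^2$, (5.3) therefore gives
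$$\|M_D(\nu)\|_F^2\ge\frac1{8K}-2e^{-D\rho^2/64}\ge\frac1{16K}.$$
Summing over these $D$ in Lemma 7 yields $\|f_\nu\|^2\gtrsim L^{-3/2}\rho^3/K$. ∎

*Proof of Theorem 3.* Put $K_r=\varepsilon^{-r/(2r+3)}$. Then $1\le K_r\le\sqrt n$ and
$$K_r\,\varepsilon=\sqrt\varepsilon\,K_r^{-3/(2r)}=K_r^{-1-3/r}=\psi_r.\tag{5.11}$$

(a) Let $t=24K_r^{-1/r}$. If $t\le1$, cover the support of $\mu^*$ by at most $K_r$ balls of radius $t$. Form $U_\pm$ by taking one point of $\operatorname{supp}\mu^*_\pm$ from each ball that meets it. If $t>1$, take one point from each nonempty support. If $\mu^*=0$, take any single point.

In every case $k\le2K_r$, $\theta(U_+,U_-)\ge\Delta$, and $\kappa^*\le(2t)^{3/2}\lesssim K_r^{-3/(2r)}$. The claim follows from Theorem 2 and (5.11).

(b) Apply Theorem 1 to the set in (5.1) with $K=K_q$. By (5.11),
$$\langle\xi,h\rangle_n\le L^3\sqrt{\psi_q}\,\|h\|_n+CL^3\psi_q(\|\hat\mu\|_1+1).$$
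For every $\lambda\ge L^4\psi_q$, inequality (3.2) then gives
$$\tfrac14\|h\|_n^2+\tfrac\lambda2\|\hat\mu\|_1\le2\lambda+L^6\psi_q,\qquad\text{and hence}\qquad\|\hat\mu\|_1\lesssim L^2.\tag{5.12}$$
At $\lambda=L^4\psi_q$ this bounds the in-sample error. Lemma 6 bounds the test error, since $\varepsilon\le\psi_q$.

(c) Apply Lemma 9 with $K=\lceil C_0K_r\rceil$, where $C_0$ is a large absolute constant. The divergence between the laws of the sample under $\mu_a$ and $\bar\mu$ is
$$\tfrac n2\|f_{\mu_a}-f_{\bar\mu}\|^2\lesssim n\psi_r=K_rd\le Kd/C_0.$$
Since $\log|\mathcal A|\gtrsim Kd$, Fano's inequality shows that any test has worst-case error probability at least $1/2$. Apply this to the test that returns the $f_{\mu_a}$ nearest to $\tilde f$. The squared separation is at least $cL^{-3/2}K^{-1-3/r}\gtrsim L^{-3/2}\psi_r$, where we use $1+3/r\le4$. ∎

### 5.5 Proof of Theorem 4

Write $\psi=\psi_q$ and $K=K_q$. We have $b^2\le\psi\le\sqrt\varepsilon$, so the hypothesis on $b$ implies
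$$\tau\le L^{-17}b,\qquad K=\psi/\varepsilon\ge L^{40},\qquad\varepsilon\le\Delta\le L^{-13}.$$
None of the events used below depends on $\lambda$.

**Step 1: a small penalty fits the noise.** Apply Lemma 9 with $r=q$ and $\lceil K\rceil$ sites, and put $g_a=f_{\mu_a-\bar\mu}$. Since $\tau\le L^{-17}\sqrt\psi$, Lemma 6 gives
$$\|g_a\|_n\lesssim\sqrt\psi,\qquad\|g_a-g_{a'}\|_n\gtrsim L^{-3/4}\sqrt\psi\quad(a\ne a').$$
Conditionally on the inputs, Sudakov's inequality yields
$$\mathbb E_\xi\max_a\langle\xi,g_a\rangle_n\gtrsim L^{-3/4}\sqrt\psi\,\sqrt{Kd/n}=L^{-3/4}\psi.$$
With high probability, the maximum is within $O(\sqrt{\psi L/n})$ of its mean. This deviation is negligible because $n\psi\ge L^{40}$. Hence some $a$ satisfies $\langle\xi,g_a\rangle_n\ge cL^{-3/4}\psi$.

By (3.3) and $\|\mu_a-\bar\mu\|_1\le2$, we have $\langle\xi-h,g_a\rangle_n\le2\lambda$. If $\lambda\le\psi/L$, it follows that $\langle h,g_a\rangle_n\gtrsim L^{-3/4}\psi$. Therefore $\|h\|_n\gtrsim L^{-3/4}\sqrt\psi$, which exceeds $L^{-12}b$.

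From now on let $\lambda>\psi/L$, and suppose for a contradiction that $\|h\|_n<L^{-12}b$.

**Step 2: the test error is also small.** Put $B=\|\hat\mu\|_1+1$. By (3.2), $\lambda B\le2\lambda+\langle\xi,h\rangle_n$. We claim that
$$\tau B\le4\tau+2L^{10}\|h\|_n.\tag{5.13}$$

- If $K^{1/q}\le L^4$, then (5.11) gives $\tau/\lambda\le L^4K^{3/(2q)}\le L^{10}$. The bound $\langle\xi,h\rangle_n\le2\|h\|_n$ proves (5.13).
- If $K^{1/q}>L^4$, apply Theorem 1 to the set in (5.1) with at most $K^2\le n$ points. Since $\varepsilon^{3/2}\le K^{-3/q}$, we get
$$\langle\xi,h\rangle_n\le\tau K\|h\|_n+C\tau K^{-3/q}B.$$
Here $\tau K^{-3/q}=L^3\psi K^{-3/(2q)}\le L^{-2}\lambda$, so $B\le4+2\tau K\|h\|_n/\lambda$. As $\tau^2K=L^6\psi\le L^7\lambda$, (5.13) follows.

Lemma 6 and (5.13) now give
$$\|h\|\le3L^{-2}b\le3L^{-2}\Delta^{3/2},\qquad B\le\sqrt n.$$

**Step 3: the estimator has nearby neurons of both signs.** By Lemma 7, there is $D\ge3L/\Delta^2$ with
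$$\|M_D(\hat\mu-\mu^*)\|_F\lesssim L^{3/4}\Delta^{-3/2}\|h\|\lesssim L^{-5/4}.$$
Let $p(w)=(w^\top u_+)^{2D}\in[0,1]$. By (5.3), $p\le n^{-3}$ at distance at least $\Delta$ from $u_+$, so $\int p\,d\mu^*\ge\frac12-n^{-3}$. Moreover, $|\int p\,d(\hat\mu-\mu^*)|\le\|M_D(\hat\mu-\mu^*)\|_F$. Since $B\le\sqrt n$, this proves the following bound for the sign $+$, and the other sign is symmetric:
$$\hat\mu_\pm\{w:\theta(w,u_\pm)\le\Delta\}\ge1/4.\tag{5.14}$$

These atoms could lie near $-u_\pm$, so we must control the odd part of $\eta$. Because $\gamma(t)-\gamma(-t)=t$, we can write $\eta(w)-\eta(-w)=\beta^\top w$ for some vector $\beta$. By (3.3), $\|\beta\|_2\le2$ and $\pm\beta^\top w\ge0$ on $\operatorname{supp}\hat\mu_\pm$. Lemma 7 then gives
$$\int|\beta^\top w|\,d|\hat\mu|=\beta^\top\!\int w\,d\hat\mu\le2\big(\Delta/2+2\|h\|\big)\le2\Delta.$$
Each of the two sets in (5.14) therefore contains an atom of the corresponding sign with $|\beta^\top w|\le8\Delta$. Negating these atoms if necessary, we obtain $w_\pm\in\mathbb S$ with
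$$\|w_\pm-u_\pm\|_2\le\Delta,\qquad\pm\eta(w_\pm)\ge1-8\Delta.$$

**Step 4: optimality forbids such a pair.** Let $w'=2w_+-w_-$. The points $w_+,w_-,w'$ are all within $4\Delta$ of $u_+$. Their linearizations at $u_+$ cancel in the second difference
$$g(x)=2\gamma(w_+^\top x)-\gamma(w_-^\top x)-\gamma(w'^\top x)=\big(2R_{u_+,w_+}-R_{u_+,w_-}-R_{u_+,w'}\big)(x).$$
Lemma 5(iii) gives $\|g\|_n\lesssim L\Delta^{3/2}$. The function $g$ is represented by a measure of total variation at most $5$, supported within $8\Delta$ of $u_+$. Theorem 1 with $U=\{u_+\}$ thus gives $|\langle\xi,g\rangle_n|\lesssim\tau L\Delta^{3/2}$.

On the other hand, (3.3) implies
$$\lambda^{-1}\langle\xi-h,g\rangle_n=2\eta(w_+)-\eta(w_-)-\eta(w')\ge3(1-8\Delta)-(1+4\Delta)\ge1.$$
Combining these estimates,
$$\psi/L<\lambda\lesssim L\Delta^{3/2}(\tau+\|h\|_n)\lesssim L^{-11}\Delta^{3/2}b\le L^{-11}\psi.$$
This is a contradiction, so $\|h\|_n\ge L^{-12}b$ for every $\lambda>0$.

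Finally, if $\|\hat\mu\|_1\le L^{-16}b/\sqrt\varepsilon$, then $\tau\|\hat\mu-\mu^*\|_1\le L^{-12}b/2$. The second inequality of Lemma 6 gives $\|h\|\ge L^{-12}b/4$. Since $L^{-16}b/\sqrt\varepsilon\ge L^4$, (5.12) shows that the norm condition holds whenever $\lambda\ge L^4\psi_q$. ∎

## 6 Conclusion

Under Gaussian inputs, weight decay adapts to the intrinsic dimension of the target at the minimax rate, provided neurons of opposite signs stay apart. Clusters and continua of a single sign are allowed. One close pair of opposite signs can remove the entire gain, and no tuning restores it in sample. Both conclusions come from measuring a network by the distance of its neurons from a reference set.

Three questions remain. First, our lower bound on the test error does not cover solutions of very large norm, such as interpolants. Second, Lemma 7 relies on Gaussian inputs and bias-free neurons, and a substitute would be needed for other models. Third, our results concern global minimizers, and we do not know when gradient methods reach the same rates in polynomial time.
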